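# Complete Causal Discovery for LWF Chain Graphs under Marginalization and Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain graph with the LWF Markov property describes a causal system in which groups of variables settle into equilibrium. Suppose that we know only the independence model left by such a graph after marginalization and conditioning. We determine exactly which causal relations hold in every chain graph that could have produced the model, and which hold in none. The criteria cover adjacent and non-adjacent variables, and they can be evaluated in polynomial time once a separating set is known for each separable pair. This is the chain graph counterpart of the completeness theorem for the FCI algorithm. For both tails and arrowheads, the answer differs from that for the Markov equivalence class of anterial graphs, which we also obtain. We then characterize the pairs of variables that must belong to a common equilibrium. Finally, we show that any cause inferred under the assumption of a DAG with hidden variables remains a cause when equilibria are allowed.

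*AMS subject classifications.* Primary 62H22; secondary 62D20.

*Keywords and phrases.* Anterial graph, causal discovery, chain graph, completeness, feedback, latent variable, LWF Markov property, selection.

## 1. Introduction

The conditional independences of a distribution rarely determine its causal structure, but they often determine a part of it. For directed acyclic graphs (DAGs) with hidden and selection variables, this part is well understood. The observed independence model is represented by a maximal ancestral graph [12], and the FCI algorithm [15] finds edge marks shared by all such representations. Ali et al. [1] established completeness for arrowheads, and Zhang [18] added rules that achieve completeness for tails; see also [2]. Causal relations between non-adjacent variables are studied in [8, 10].

Chain graphs (CGs) with the LWF Markov property [5] describe more general systems. In the interpretation of Lauritzen and Richardson [6], each chain component is the equilibrium of a feedback process, and influence travels along semi-directed paths. Some of these independence models cannot be generated by any DAG with hidden and selection variables [11].

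Sadeghi [13] introduced anterial graphs to represent CGs after marginalization and conditioning, and their Markov properties were developed in [7]. Teh, Sadeghi and Soo [17] have given them a causal interpretation. The work closest to ours is that of Meek and Sadeghi [9], who characterize Markov equivalence, represent each equivalence class by its induced arrowheads, and recover this representation from independence tests.

Our subject is the causal information that such a model contains. To our knowledge, no completeness theorem corresponding to that of [18] has been available for CGs with hidden variables. There is a difficulty here that does not arise for DAGs. Every ancestral graph comes from a DAG, whereas only some anterial graphs come from CGs [13]. This restriction turns out to carry information: it forces tails and arrowheads that Markov equivalence leaves undetermined.

Call a CG with hidden nodes an *explanation* of its marginal independence model. We prove the following for every model that has an explanation.

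- For every set $Y$, two rules generate exactly the variables that cause some member of $Y$ in all explanations. In one explanation, $Y$ has no other causes (Theorem 1).
- For every variable $u$, a path criterion gives exactly the variables that $u$ causes in some explanation. In one explanation, $u$ causes all of them (Theorem 2).
- Two variables share a chain component in all explanations exactly when two convex hulls coincide (Theorem 3).
- If some explanation is a DAG, then allowing CGs does not invalidate any inferred cause (Theorem 4).

Section 2 contains definitions, and Section 3 identifies the anterial graphs that describe explanations. In Section 4 we give a criterion for Markov equivalence and construct the graph on which our algorithms operate. Sections 5 and 6 treat definite and possible causes. Section 7 deals with feedback and conditioning, and Section 8 makes the comparison with DAGs. Proofs are collected in the Appendix.

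## 2. Definitions for anterial graphs and chain graphs

### 2.1. Graph theoretical definitions

All graphs are finite and simple. Their edges are *lines* $u-v$, *arrows* $u\to v$ and *arcs* $u\leftrightarrow v$. We write $u\ast\!\!\to v$ for an edge with an arrowhead at $v$. An end without an arrowhead is a *tail*. The endpoints of an arc are *spouses*. The *skeleton* is the undirected graph with the same adjacencies.

A path from $u$ is *semi-directed* if each edge has a tail at its end nearer to $u$. The set $\mathrm{An}_G(X)$ consists of $X$ and all nodes with a semi-directed path to $X$. A set $W$ is *anterial* if $\mathrm{An}_G(W)=W$.

A graph is *anterial* if $u\ast\!\!\to v$ implies $v\notin\mathrm{An}_G(u)$. In such a graph, an edge $uv$ has a tail at $u$ exactly when $u\in\mathrm{An}_G(v)$. To *orient* a skeleton by a preorder $\le$ means to put a tail at $u$ on $uv$ exactly when $u\le v$. The result is always anterial. A *chain graph* is an anterial graph without arcs.

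The *blocks* of an anterial graph are the connected components formed by its lines. In a CG these are the chain components. Two nodes are anterior to each other exactly when they share a block, and all edges between two given blocks have the same type. The *boundary* $\mathrm{bd}(\tau)$ of a block consists of the parents and spouses of its nodes.

In an undirected graph, a *hole* is a chordless cycle of length at least four, and a graph without holes is *chordal*. A *clique* is any complete set, and a node is *simplicial* if its neighbours form a clique. A set is *convex* if it contains every chordless path between two of its nodes [4]. Equivalently, the neighbours of each component of its complement form a clique. The *hull* of a set is its smallest convex superset. It is found by repeatedly adding a shortest path that joins two non-adjacent members through non-members.

Dirac's theorem [3] states that a chordal graph has a simplicial node outside any clique that is not the whole graph. Applying it to a component of the complement together with its neighbours gives the same statement for convex sets. Repeated deletion of simplicial nodes then yields:

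**(D)** Given nested convex sets in a chordal graph, the nodes can be ordered so that these sets are initial segments and the earlier neighbours of every node form a clique.

### 2.2. Separation

A *section* of a walk is a maximal subwalk made of lines, possibly a single node. It is a *collider* if it is entered from both sides by arrowheads. A walk is *$c$-connecting* given $S$ if its collider sections meet $S$ and its other sections avoid $S$. We write $X\perp Y\mid S$ if no such walk joins $X$ to $Y$. These statements form the independence model $\mathcal J(G)$ of [13].

A *collider walk* is a single edge, or a walk
$$a\ast\!\!\to v_1\ \cdots\ v_m\leftarrow\!\!\ast\, b$$
in which the edges between the $v_j$ are lines or arcs. Nodes may be repeated. For an anterial set $W$, the *augmented graph* $G^a_W$ joins two distinct nodes of $W$ when a collider walk inside $W$ joins them. For a CG this is the moral graph. The next lemma extends the criteria in [5, 12].

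**Lemma 1.** *Let $G$ be an anterial graph.*

(a) *$X\perp Y\mid S$ if and only if $S$ separates $X$ from $Y$ in $G^a_W$, where $W=\mathrm{An}_G(X\cup Y\cup S)$.*

(b) *If $\sigma\subseteq W$ is a block and both $W$ and $W\setminus\sigma$ are anterial, then the neighbours of $\sigma$ in $G^a_W$ that lie outside $\sigma$ form a clique.*

A graph is *maximal* if every non-adjacent pair $a,b$ can be separated. By Lemma 1, this means that no collider walk joins such a pair inside $\mathrm{An}_G(a,b)$. We write $[\mathcal J]$ for the set of maximal anterial graphs that induce $\mathcal J$. They all have the same skeleton.

## 3. Explanations and their projections

Let $\mathcal J$ be an independence model over $V$. An *explanation* of $\mathcal J$ is a CG $G^*$ on $V\cup M$, for some set $M$ of hidden nodes, whose separation statements within $V$ are exactly those of $\mathcal J$. We write $\mathrm{An}^*$ for $\mathrm{An}_{G^*}$ and say that $u$ is a *cause* of $v$ if $u\in\mathrm{An}^*(v)$. Each node counts as its own cause. Selection nodes are added in Section 7.

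A *hidden path* is a path in a moral graph of $G^*$ whose inner nodes all lie in $M$. The *projection* of $G^*$ is the graph on $V$ in which $a$ and $b$ are adjacent when a hidden path joins them in the moral graph on $\mathrm{An}^*(a,b)$. It is oriented by the causal preorder. For DAGs this is the construction of [12].

Call an anterial graph *realizable* if, in every block $\tau$, each node that has a spouse is adjacent to all of $\mathrm{bd}(\tau)$ and to all other nodes of $\tau$ that have spouses. This is a version, for maximal graphs, of the condition defining the class $\mathcal K$ in [13].

**Proposition 1.** *The projections of the explanations of $\mathcal J$ are exactly the realizable members of $[\mathcal J]$. An explanation and its projection have the same anterior relation on $V$. The projections of DAGs are exactly the members without lines.*

Our task is therefore to find the anterior relations shared by the realizable members of $[\mathcal J]$.

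## 4. Markov equivalence and the largest graph

Let $G$ and $H$ be anterial graphs with the same skeleton. We say that $H$ *refines* $G$ if it has all the arrowheads of $G$. Equivalently, $\mathrm{An}_H(X)\subseteq\mathrm{An}_G(X)$ for all $X$. A *bad walk* of $H$ relative to $G$ is a collider walk of $H$ that joins distinct non-adjacent nodes $a,b$ and lies inside $\mathrm{An}_G(a,b)$.

**Proposition 2.** *If $H$ refines $G$, the following are equivalent.*

(i) *$G$ and $H$ are maximal and $\mathcal J(G)=\mathcal J(H)$.*

(ii) *$H$ has no bad walk relative to $G$.*

(iii) *For distinct non-adjacent $a,b$ and any $d\in\mathrm{An}_G(a,b)$, no collider walk of $H$ joins $a$ and $b$ inside $\mathrm{An}_H(a,b,d)$.*

The first algorithm tests for nodes that destroy a separation when added to the separating set. These are the inducing vertices used by Meek and Sadeghi [9] to identify the equivalence class. We need the output in the form of a largest graph, in the sense of [5].

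**Algorithm 1.** *(Generating the largest graph $L$.)*

Start from the skeleton and any separating set $S_{ab}$ for each non-adjacent pair $a,b$.

1. Let $U_{ab}$ consist of $a$, $b$ and all other nodes $d$ such that $a\perp b\mid S_{ab}\cup\{d\}$.
2. Put $u\le v$ if every $U_{ab}$ that contains $v$ also contains $u$.
3. Orient the skeleton by $\le$.

This uses at most $|V|^3$ independence tests.

For $A\subseteq V$, let $L^A$ be obtained from $L$ by putting an arrowhead at $x$ on every edge between a node $x\notin A$ and a node of $A$. It is the orientation by the preorder "$u\le v$, and $u\in A$ or $v\notin A$". Thus it is an anterial graph in which $A$ is anterial. Bad walks of $L^A$ are always taken relative to $L$.

**Proposition 3.** *Suppose $[\mathcal J]$ is non-empty. Then $L\in[\mathcal J]$, and every member of $[\mathcal J]$ refines $L$. A set $A$ is anterial in some member of $[\mathcal J]$ if and only if $L^A\in[\mathcal J]$.*

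## 5. Definite causes

To find the causes that $Y$ must have, we seek the smallest set containing $Y$ that is anterial in a realizable member of $[\mathcal J]$. A set can fail for two reasons, and we show that each failure identifies nodes that must be added.

### 5.1. Failure of Markov equivalence

**Lemma 2.** *If $L^A\notin[\mathcal J]$, then a shortest bad walk of $L^A$ can be written as $a,x,\ldots,b$, where $a\in A$, the first inner section is disjoint from $A$, and the other inner sections lie in $A$. The node $x$ belongs to every superset of $A$ that is anterial in some member of $[\mathcal J]$.*

These walks play the role of the discriminating paths in the FCI algorithm.

### 5.2. Failure of realizability

For a block $\tau$, let $\Gamma_\tau$ be the skeleton on $\tau\cup\mathrm{bd}(\tau)$ with $\mathrm{bd}(\tau)$ made complete.

A *splitting* of $\tau$ is an ordered partition into connected parts $T_1,\ldots,T_m$ such that, for each $j$, the neighbours of $T_j$ in $\mathrm{bd}(\tau)\cup T_1\cup\cdots\cup T_{j-1}$ form a clique of $\Gamma_\tau$. To *apply* it, turn each line between different parts into an arrow towards the later part. A related operation for CGs is studied in [16].

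**Lemma 3.** (a) *Applying splittings to the blocks of a member of $[\mathcal J]$ gives a member of $[\mathcal J]$.*

(b) *If $\tau$ is a block of $L$ and $W$ is anterial in some member of $[\mathcal J]$, then $\mathrm{bd}(\tau)\cup(W\cap\tau)$ is convex in $\Gamma_\tau$.*

An *obstruction* in $\tau$ consists of a hole $Z$ of $\Gamma_\tau$ and a spouse $x$ of $\tau$ that is adjacent in $\Gamma_\tau$ to two nodes at distance two along $Z$. In particular, every hole through a spouse gives an obstruction.

**Lemma 4.** *Suppose $G\in[\mathcal J]$ has no obstruction. Let $\tau$ be a block, and let $D$ be the set of its nodes that have spouses. Then $\mathrm{bd}(\tau)\cup D$ is convex in $\Gamma_\tau$ and induces a chordal graph. Moreover, $G$ is refined by a realizable member of $[\mathcal J]$.*

The refinement constructed in the proof is a segregated graph in the sense of [14].

**Lemma 5.** *Suppose that $\mathcal J$ has an explanation. Then $L$ has no obstruction. If $L^A\in[\mathcal J]$ has an obstruction with hole $Z$ in a block $\rho$, then $\rho\cap A=\varnothing$, and $Z\cap\rho$ lies in every superset of $A$ that is anterial in a realizable member of $[\mathcal J]$.*

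### 5.3. The closure algorithm

**Algorithm 2.** *(Generating the set $\mathrm{cl}(Y)$ of definite causes of $Y$.)*

Start from $A=Y$.

1. If $L^A$ has a bad walk, take a shortest one, add the node $x$ of Lemma 2 to $A$, and repeat this step.
2. If $L^A$ has an obstruction with hole $Z$ in a block $\rho$, add $Z\cap\rho$ to $A$ and return to step 1.
3. Return $\mathrm{cl}(Y)=A$.

**Theorem 1.** *Suppose that $\mathcal J$ has an explanation, and let $Y\subseteq V$. Every explanation satisfies*
$$\mathrm{cl}(Y)\subseteq\mathrm{An}^*(Y)\cap V,$$
*and equality holds for some explanation. Algorithm 2 runs in polynomial time.*

*If step 2 is omitted, the same conclusions hold for any non-empty class $[\mathcal J]$, with its members in place of explanations.*

In particular, "some member of $X$ causes some member of $Y$" follows from $\mathcal J$ if and only if $X$ meets $\mathrm{cl}(Y)$.

**Example 1.** Let $L$ be $a\to i-j\leftarrow b$, and let $Y=\{i\}$. The bad walk $i\to j\leftarrow b$ adds $j$. The walk $i\leftrightarrow a\leftrightarrow i-j\leftrightarrow b$ then adds $a$, and $b$ is added similarly. Hence both $a$ and $b$ are causes of $i$, whatever hidden variables are present.

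**Example 2.** Let $L$ consist of $x-p-y$ and $x\to k\leftarrow y$. For $A=\{k\}$, the graph $L^A$ replaces both arrows by arcs and has no bad walk. Markov equivalence of anterial graphs therefore implies no other cause of $k$. However, $x,p,y,k$ is a hole through the spouse $k$. By step 2, all of $x,p,y$ cause $k$ in every explanation.

## 6. Possible causes

By Proposition 3, $u$ is anterior to $v$ in some member of $[\mathcal J]$ exactly when this is so in $L$. Since $L$ need not be realizable, this condition is too weak for explanations.

Let $\tau$ be the block of $u$ in $L$, let $B=\mathrm{bd}(\tau)$, and let $D\subseteq\tau$ be the set of nodes with spouses. If $D$ is empty, put $P(u)=\varnothing$. Otherwise define:

- $X=\{u\}$ if $u\in D$. If $u\notin D$, then $X$ is the set of nodes in $D$ adjacent to the component of $\tau\setminus D$ that contains $u$.
- $K$ is the hull of $B\cup X$ in $\Gamma_\tau$.
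- $P(u)$ is the set of nodes in $K\setminus B$ that are not simplicial in the subgraph of $\Gamma_\tau$ induced by $K$.

**Theorem 2.** *Suppose that $\mathcal J$ has an explanation. Then $u$ causes $v$ in some explanation if and only if $L$ has a semi-directed path from $u$ to $v$ that avoids $P(u)$. For each $u$, there is an explanation in which $u$ causes all such nodes $v$.*

**Example 3.** Let $L$ consist of $a\to c\leftrightarrow k\leftarrow e$ and $c-d\leftrightarrow k$. For $u=d$ we have $B=\{a,k\}$, $K=\{a,k,c,d\}$ and $P(d)=\{c\}$. Thus $d$ causes $c$ in no explanation, although the two nodes are joined by a line in $L$.

Together, the two theorems give complete edge orientation.

**Corollary 1.** *An edge $uv$ has a tail at $u$ in all projections if and only if $u\in\mathrm{cl}(\{v\})$. It has an arrowhead at $u$ in all projections if and only if the path in Theorem 2 does not exist. In the remaining case both marks occur.*

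## 7. Feedback and conditioning

### 7.1. Variables that must share an equilibrium

For $u$ in a block $\tau$ of $L$, let $h(u)$ be the hull of $\mathrm{bd}(\tau)\cup\{u\}$ in $\Gamma_\tau$.

**Theorem 3.** *Suppose that $\mathcal J$ has an explanation. Distinct nodes $u,v$ lie in one chain component in every explanation if and only if they lie in one block of $L$ and $h(u)=h(v)$.*

This applies to $i$ and $j$ in Example 1. In that example their chain component cannot have a hidden parent either. Such a parent would be joined by a hidden path to $i$ or to $j$, and the proof of Proposition 1 would then give an edge $ib$ or $ja$. The intervention formula of [6] therefore gives, in every explanation with a positive discrete density $f$,
$$f(x_j\mid\mathrm{do}(x_i))=\sum_{x_b}f(x_j\mid x_i,x_b)f(x_b).$$
Here the independence model establishes both the feedback and the absence of confounding.

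### 7.2. Selection variables

An *explanation with selection* is a CG $G^*$ on $V\cup M\cup C$ such that, for subsets of $V$, the statement $X\perp Y\mid S$ is in $\mathcal J$ exactly when $X\perp Y\mid S\cup C$ holds in $G^*$.

**Corollary 2.** *A model has an explanation with selection if and only if it has one without. For such a model:*

(a) *$u\in\mathrm{An}^*(Y\cup C)$ in every explanation with selection if and only if $u\in\mathrm{cl}(Y)$.*

(b) *Some explanation with selection has a semi-directed path from $u$ to $v$ avoiding $C$ if and only if the condition of Theorem 2 holds.*

(c) *Theorem 3 holds unchanged for explanations with selection.*

## 8. Comparison to directed acyclic graphs

An independence model may be compatible with a DAG even though the underlying system contains equilibria. The next theorem shows that the causes inferred under the mistaken assumption are still correct.

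**Theorem 4.** *If $\mathcal J$ has a DAG as an explanation, then equality in Theorem 1 is attained by a DAG. Hence $u$ causes a member of $Y$ in every DAG explanation if and only if it does so in every CG explanation.*

In particular, for these models every tail reported by the complete FCI algorithm without selection [18] remains valid. Its arrowheads need not remain valid. For the model of $a\to c\leftarrow b$, $c\to d$, FCI concludes that $c$ causes $d$ and that $d$ does not cause $c$. Replacing $c\to d$ by a line gives an explanation in which the second conclusion fails. Example 2, whose model is that of a DAG, shows that Theorem 4 would be false if all anterial graphs were admitted as explanations.

As with the completeness theorem for FCI, our results take the independence model as given. The polynomial bounds exclude the initial search for separating sets, for which see [9]. We have not given a general criterion for identifying the numerical values of causal effects from $\mathcal J$.

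## Appendix: proofs

**Proof of Lemma 1.** (a) Each node of a $c$-connecting walk is anterior to an endpoint or to a collider section, so the walk lies in $W$. Its successive nodes on non-collider sections avoid $S$, and they are equal or adjacent in $G^a_W$.

Conversely, expand a path of $G^a_W$ that avoids $S$ into collider walks. This gives a walk from $X$ to $Y$ inside $W$ whose non-collider sections avoid $S$. If a collider section misses $S$, follow a semi-directed path from it until $X\cup Y\cup S$ is first reached. If the path ends in $S$, insert it into the walk, followed by its reverse. If it ends in $X$ or $Y$, use it to replace the corresponding end of the walk. Either operation reduces the number of collider sections that miss $S$, and non-collider sections still avoid $S$. Repetition gives a $c$-connecting walk.

(b) Every edge from $W\setminus\sigma$ to $\sigma$ has an arrowhead at $\sigma$. Stop the collider walks from two neighbours when they first enter $\sigma$, and join them by lines of $\sigma$. ∎

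The following lemma will be used to construct collider walks.

**Lemma 6.** *In an anterial graph $G$, let $s_0=a,s_1,\ldots,s_k,s_{k+1}=b$ be walks made of lines, where $a\ne b$ are single nodes. Suppose that, whenever $l<r$ and all $s_j$ with $l<j<r$ lie in $\mathrm{An}_G(s_l\cup s_r)$, the last node of $s_l$ and the first node of $s_r$ are equal or adjacent. Then a collider walk joins $a$ and $b$ using only nodes of the $s_j$.*

*Proof.* Take a minimal subsequence containing $s_0$ and $s_{k+1}$ such that each omitted term is anterior to one of the two retained terms surrounding it. No retained inner term is anterior to a retained neighbour, since it could then be omitted. Consecutive retained terms are therefore joined by edges, and these edges have arrowheads at all inner terms. ∎

**Proof of Proposition 1.** Let $G$ be the projection of $G^*$. Successive observed nodes on a semi-directed path of $G^*$ are adjacent in $G$. Hence the two anterior relations agree on $V$.

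Suppose that $y\ast\!\!\to j$ in $G$, and let $\tau^*$ be the chain component of $j$ in $G^*$. It does not contain $y$ and has no child in $\mathrm{An}^*(j,y)$. We conclude:

**(†)** A hidden path defining the edge, followed from $j$, first leaves $\tau^*$ at a parent $p$ of $\tau^*$. Either $p\in M$, or $p=y$ and the edge is an arrow.

**The projection belongs to $[\mathcal J]$.** Let $W$ be anterial in $G$, and put $W^*=\mathrm{An}^*(W)$. We show that $a,b\in W$ are adjacent in $G^a_W$ exactly when a hidden path joins them in the moral graph on $W^*$. Lemma 1 then gives $\mathcal J(G)=\mathcal J$, and the case $W=\mathrm{An}_G(a,b)$ gives maximality.

Given a collider walk of $G$ in $W$, apply (†) at both ends of each inner section. The two resulting parents of the same chain component are equal or adjacent in the moral graph. Joining them gives a hidden path from $a$ to $b$.

Conversely, a hidden path implies that $a$ and $b$ are $c$-connected in $G^*$ given $W\setminus\{a,b\}$. On a shortest connecting walk, observed nodes occur only at the two ends and on collider sections. The observed nodes of each collider section, in order, form a walk $s_j$ made of lines of $G$.

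Let $l,r$ be as in Lemma 6, with corresponding nodes $u,u'$. The subwalk from $u$ to $u'$ lies in $\mathrm{An}^*(u,u')$. Bypassing its collider sections by moral edges shows that $u,u'$ are equal or adjacent in $G$. Lemma 6 gives the required collider walk.

**The projection is realizable.** Let $i\in\tau$ have a spouse. By (†), a hidden path joins $i$ to a hidden parent of its chain component $\tau^*$. Any other node $y\in\tau$ with a spouse has the same property. Any $y\in\mathrm{bd}(\tau)$ is a parent of $\tau^*$ or is joined by a hidden path to a hidden parent. In each case, joining the two parents gives a hidden path from $i$ to $y$ within $\mathrm{An}^*(i,y)$.

**Every realizable $G\in[\mathcal J]$ is a projection.** Replace each arc by a hidden common parent. This gives a CG with the same anterior relation on $V$. We again compare collider walks in $W$ with hidden paths in $W^*$. Every collider walk gives a hidden path, and a hidden path without inner nodes gives a collider walk.

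Consider a hidden path $a,m_1,\ldots,m_k,b$ with $k\ge1$. The blocks in $W$ that contain children of the $m_j$ form a family $\Delta$ connected by arcs. Each of $a,b$ is either a parent of a block in $\Delta$, or a node of such a block that has a spouse.

If $\Delta$ has at least two blocks, realizability gives each of $a,b$ an edge with an arrowhead into a block of $\Delta$. They are then joined by a collider walk. If $\Delta$ has one block, they are both its parents or are adjacent by realizability. Thus the CG explains $\mathcal J$, and its projection is $G$.

Finally, projections of DAGs have no lines, and the construction above gives a DAG when $G$ has no lines. ∎

**Proof of Proposition 2.** If (i) holds and $a,b$ are non-adjacent, they are separated by the rest of $\mathrm{An}_G(a,b)$. This set is anterial in $H$, so Lemma 1 gives (ii). Clearly (ii) implies (iii). Assume (iii).

**Step 1: enlarging an anterial set of $H$.** Let $W$ be anterial in $H$ but not in $G$. Some $w\in W$ has a neighbour $z\notin W$ with $z\in\mathrm{An}_G(w)$. For this $w$, choose $z$ minimal in the anterior preorder of $H$, and let $\sigma$ be its block in $H$. Then $w\ast\!\!\to z$ in $H$.

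A parent of $\sigma$ outside $W$ would be joined to $w$ by a collider walk through $\sigma$. By (iii) with $d=z$, it would be adjacent to $w$, contrary to the choice of $z$. Thus $W'=W\cup\sigma$ is anterial in $H$, and $W'\subseteq\mathrm{An}_G(W)$.

Take a collider walk of $H$ in $W'$ between distinct $a,b\in W$. List its sections, replacing each section in $\sigma$ by the single node $w$. We check the hypothesis of Lemma 6 in $H$.

For $l,r$ as in that lemma, let $u,u'$ be the corresponding nodes. They are joined by a portion of the original walk, extended through $\sigma$ and the edge $zw$ at any end that was replaced. This collider walk lies in $\mathrm{An}_H(u,u')\cup\sigma$. If it visits $\sigma$, then $w\in\mathrm{An}_H(u,u')$, and hence $z\in\mathrm{An}_G(u,u')$. By (iii), the nodes $u,u'$ are equal or adjacent.

It follows that $H^a_{W'}$ induces $H^a_W$ on $W$. By Lemma 1(b), these two graphs also have the same separations among subsets of $W$. Iterating, both statements hold with $\mathrm{An}_G(W)$ in place of $W'$. Taking $W=\mathrm{An}_H(a,b)$ and using (iii) with $d=a$, we obtain (ii).

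**Step 2: each block $\tau$ of $G$ contains a block $T_\tau$ of $H$ adjacent to every node of $\mathrm{bd}_G(\tau)$.** By (ii), if distinct nodes $u\in\tau$ and $y$ both have edges with arrowheads into an $H$-block contained in $\tau$, then $u$ and $y$ are adjacent.

For distinct $H$-blocks in $\tau$, write $\sigma'\Rightarrow\sigma$ if some edge from $\sigma'$ has an arrowhead at $\sigma$. Two distinct predecessors of a block are adjacent, so one is a predecessor of the other.

Choose $T_\tau$ so that the set of blocks reachable from it, including itself, is largest. If some block is unreachable, connectedness of $\tau$ gives an unreachable predecessor $\sigma'$ of a reachable block. Moving backwards along a chain from $T_\tau$ shows that $\sigma'\Rightarrow T_\tau$. This contradicts the choice of $T_\tau$, so all blocks are reachable.

Every edge from $y\in\mathrm{bd}_G(\tau)$ to $\tau$ has an arrowhead at $\tau$. Adjacency to $y$ therefore passes from a block to its predecessors, and hence to $T_\tau$.

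**Step 3: $G^a_U=H^a_U$ for every $U$ anterial in $G$.** By (ii), the sections of a collider walk of $H$ satisfy Lemma 6 in $G$. This proves $H^a_U\subseteq G^a_U$.

For the converse, if an arc joins blocks $\tau,\tau'$ of $G$, two applications of Step 2 give an arc between $T_\tau$ and $T_{\tau'}$. Every collider walk of $G$ can therefore be rerouted through the blocks $T_\tau$ to give a collider walk of $H$.

Steps 1 and 3 and Lemma 1 give $\mathcal J(G)=\mathcal J(H)$. By (ii), $H$ is maximal. So is $G$, since it has the same skeleton and model. ∎

**Proof of Proposition 3.** Let $H\in[\mathcal J]$. We first show that $U_{ab}$ is anterial in $H$. Write $S=S_{ab}$, take $d\in U_{ab}$, and put $W=\mathrm{An}_H(S\cup\{a,b,d\})$.

We claim that $S$ separates $a$ from $b$ in $H^a_W$. This is immediate if $d\in\mathrm{An}_H(S\cup\{a,b\})$. Otherwise Lemma 1(b) applies to the block of $d$. A shortest path from $a$ to $b$ avoiding $S$ would then also avoid $d$, contrary to $d\in U_{ab}$. The claim and Lemma 1(a) give $W\subseteq U_{ab}$.

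Hence $H$ refines $L$. If $d\in\mathrm{An}_L(a,b)$, then $d\in U_{ab}$, so the claim also gives condition (iii) of Proposition 2. Thus $L\in[\mathcal J]$.

If $A$ is anterial in $H$, then $H$ refines $L^A$. It has no bad walk relative to $L$, and therefore none relative to $L^A$. Proposition 2 gives $L^A\in[\mathcal J]$. The converse holds because $A$ is anterial in $L^A$. ∎

**Proof of Lemma 2.** Put $H=L^A$, and let a shortest bad walk have sections $s_0=a,s_1,\ldots,s_k,s_{k+1}=b$.

**The form of the walk.** Since $L$ is maximal, some inner section $s_p$ receives an arrowhead that is absent from $L$. This section lies outside $A$ and is anterior in $L$ to a neighbouring section.

Start with $(l,r)=(p-1,p+1)$. We keep the property that all sections strictly between $s_l$ and $s_r$ lie in $\mathrm{An}_L(s_l\cup s_r)$. If $(l,r)\ne(0,k+1)$, minimality implies that the last node of $s_l$ and the first node of $s_r$ are equal or adjacent. One of the following must then hold:

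- $l>0$ and $s_l\subseteq\mathrm{An}_H(s_r)$, in which case decrease $l$;
- $r<k+1$ and $s_r\subseteq\mathrm{An}_H(s_l)$, in which case increase $r$.

Otherwise the edge between the two nodes would give a shorter bad walk.

Steps of different kinds cannot be consecutive. Indeed, $s_l\subseteq\mathrm{An}_H(s_r)$ and $s_r\subseteq\mathrm{An}_H(s_{l-1})$ contradict the arrowhead from $s_{l-1}$ into $s_l$, and the other order is symmetric. After reversing the walk if necessary, we therefore have $p=1$ and $s_2,\ldots,s_k\subseteq\mathrm{An}_H(a)$.

If $k\ge2$, it follows that $s_1\subseteq\mathrm{An}_L(a)$. If $k=1$, choose the direction so that this holds. The first arrowhead at $s_1$ is then absent from $L$, so $a\in A$. As $A$ is anterial in $H$, the sections $s_2,\ldots,s_k$ lie in $A$.

**The node $x$ is forced.** Suppose that $A'\supseteq A$, that $L^{A'}\in[\mathcal J]$, and that $x\notin A'$. If $s_1$ avoids $A'$, the walk keeps its lines and its arrowheads at inner sections in $L^{A'}$. It is then bad in that graph, which is impossible.

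Otherwise let $t$ be the first node of $s_1$ in $A'$. The subwalk from $a$ to $t$ is a collider walk of $L^{A'}$ inside $\mathrm{An}_L(a,t)$. Hence $a$ and $t$ are adjacent. Their edge has an arrowhead at $t$ in $L^A$, and it shortens the original bad walk. This is a contradiction. ∎

**Proof of Lemma 3.** (a) The resulting graph $H$ is anterial and refines the original graph $G$. Suppose it has a bad walk relative to $G$, and take a shortest one. Since $G$ is maximal, the walk uses a new arrow. An arrow can only be an end edge, so we may assume that the walk starts with $a\to T_j$, where $a$ and $T_j$ lie in the same block $\tau$ of $G$.

Let $y$ follow the first inner section. The clique condition implies that $y$ is equal or adjacent to $a$, so $y$ is not the other endpoint. Thus $y$ is a spouse of $\tau$, and the arc $a\leftrightarrow y$ shortens the walk. This contradiction and Proposition 2 prove (a).

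(b) A path from $W\cap\tau$ to $\mathrm{bd}(\tau)\cup(W\cap\tau)$ with inner nodes in $\tau\setminus W$ is a collider walk of $L^W$. It lies in the $L$-anterior set of its endpoints. These are therefore adjacent, by Propositions 2 and 3. Two boundary nodes are adjacent in $\Gamma_\tau$ by definition. ∎

**Proof of Lemma 4.** Write $B=\mathrm{bd}(\tau)$. Suppose that a chordless path with inner nodes in $\tau\setminus D$ joins two non-adjacent nodes of $B\cup D$. None of its inner nodes is adjacent to a spouse of $\tau$. At least one endpoint is in $D$, and $B$ is complete, so the endpoints are also joined by a path whose inner nodes are spouses. A shortest such path closes a hole through a spouse. This is excluded, so $B\cup D$ is convex.

Adjacent nodes of $D$ have nested sets of spouses, since otherwise there is a hole of length four through a spouse. If $B\cup D$ contains a hole, choose on it a node $i\in D$ with fewest spouses, and let $x$ be one of them. The node $x$ is not on the hole, and it is adjacent to both neighbours of $i$ on the hole. This is an obstruction. Hence $B\cup D$ induces a chordal graph.

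Order $D$ by (D), with $B$ as an initial segment. Its single nodes, followed by the components of $\tau\setminus D$, form a splitting. Apply these splittings to all blocks. Every node with a spouse is then a block by itself, so the resulting graph is realizable. It belongs to $[\mathcal J]$ by Lemma 3. ∎

**Lemma 7.** *Let $H$ and $L^A$ belong to $[\mathcal J]$, and let $A'\supseteq A$ be anterial in $H$. Let $\rho$ be a block of $L^A$, and let $Z$ be a hole of $\Gamma_\rho$ that meets $\rho\setminus A'$. Then $H$ has a block $\sigma$, disjoint from $A'$, such that $Z\cap\sigma\subseteq\rho$ and $Z\setminus\sigma$ is a clique of $\Gamma_\rho$ contained in $\mathrm{bd}_H(\sigma)$.*

*Proof.* Choose a node of $(Z\cap\rho)\setminus A'$ that is maximal in the anterior preorder of $H$, and let $\sigma$ be its block. This block is disjoint from $A'$ and is not anterior to any node of $(Z\cap\rho)\setminus\sigma$. Nor is it anterior to a node $y\in\mathrm{bd}(\rho)$, because either $y\in A$ or $\rho$ is not anterior to $y$ in $L$. Hence $Z\cap\sigma\subseteq\rho$, and every edge of $Z$ leaving $\sigma$ has an arrowhead at $\sigma$ in $H$.

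If $Z\not\subseteq\sigma$, take a maximal segment of $Z$ in $\sigma$, with outer neighbours $u,u'$. If both are in $\mathrm{bd}(\rho)$, they are equal or adjacent in $\Gamma_\rho$. Otherwise the segment lies in $\mathrm{An}_L(u,u')$, and the same conclusion follows from Proposition 2. Since $Z$ is chordless, it consists of the segment together with $u$ and $u'$. ∎

**Proof of Lemma 5.** Let $x$ be the spouse in the obstruction.

First suppose $\rho\cap A=\varnothing$. Let $A'\supseteq A$ be anterial in a realizable $H\in[\mathcal J]$. If $Z\cap\rho\not\subseteq A'$, take $\sigma$ from Lemma 7. Each edge from $x$ to a node $i\in Z\cap\sigma$ is an arc in $L^A$, and it remains an arc in $H$. Indeed, its arrowhead at $x$ is present in $L$, and its arrowhead at $i$ is either present in $L$ or is forced by $x\in A$ and $i\notin A'$.

By realizability, these nodes $i$ together with $Z\setminus\sigma$ form a clique of $\Gamma_\rho$. This clique contains all neighbours of $x$ on $Z$, contrary to the definition of an obstruction. Hence $Z\cap\rho\subseteq A'$. Taking $A=A'=\varnothing$ shows that $L$ has no obstruction.

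It remains to exclude $\rho\subseteq A$. In that case $\Gamma_\rho$ is an induced subgraph of $\Gamma_\tau$, where $\tau$ is the block of $L$ containing $\rho$. Since $L$ has no obstruction, $x$ must be a parent of $\tau$ in $L$.

Let $i\in\rho$ and $y$ be non-adjacent neighbours of $x$ on $Z$. If $y\in\rho$, then $i\leftrightarrow x\leftrightarrow y$ is a bad walk of $L^A$. If $y\in\mathrm{bd}(\rho)$, then $i\leftrightarrow x\leftrightarrow i$, continued along lines of $\rho$ and an edge to $y$, is a bad walk. Both are impossible. ∎

**Proof of Theorem 1.** Let $H$ be any projection, and put $A'=\mathrm{An}_H(Y)$. By Lemmas 2 and 5, each application of step 1 or 2 strictly enlarges $A$ and preserves $A\subseteq A'$. This proves the inclusion and bounds the number of applications by $|V|$.

On termination, $L^A\in[\mathcal J]$ has no obstruction. Lemma 4 gives a realizable refinement, in which $A$ is still anterial. By Proposition 1, it is the projection of an explanation attaining equality. If step 2 is omitted, the same argument applies to all $H\in[\mathcal J]$, and $L^A$ itself attains equality.

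Shortest bad walks are found by breadth-first search for each pair of endpoints. To find an obstruction, try each spouse $x$ and each chordless path $u,i,u'$ with $u,u'$ adjacent to $x$. Then search for a shortest path from $u$ to $u'$ that avoids $i$ and its other neighbours. Both searches take polynomial time. ∎

**Proof of Theorem 2.** By Lemmas 4 and 5, $B\cup D$ is convex and induces a chordal graph. If $D\ne\varnothing$, it follows that $X$ is a non-empty clique and that $K\subseteq B\cup D$.

**($\Rightarrow$)** Let $H\in[\mathcal J]$ be realizable. Its semi-directed paths are semi-directed in $L$, so it suffices to show that $u$ is anterior in $H$ to no node of $P(u)$. We may assume $D\ne\varnothing$.

Put $W=\mathrm{An}_H(u)$, and let $\sigma$ be the block of $u$ in $H$. Each node of $X$ lies on a chordless path from $u$ to one of that node's spouses. Lemma 3(b) therefore gives $K\subseteq B\cup(W\cap\tau)$. So if $u$ is anterior to $p\in K\setminus B$, then $p\in\sigma$.

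Consider the neighbours of such a node $p$ in $K$. Those outside $\sigma$ belong to $\mathrm{bd}_H(\sigma)$. They form a clique, by Lemma 3(b) applied to the anterial set $W\setminus\sigma$. Those inside $\sigma$ have spouses, so they are adjacent to each other and to $\mathrm{bd}_H(\sigma)$. Thus $p$ is simplicial in $K$, and $p\notin P(u)$.

**($\Leftarrow$)** Split all blocks other than $\tau$ as in Lemma 4. If $D=\varnothing$, leave $\tau$ intact and put $\sigma=\tau$.

Otherwise let $E=K\setminus(B\cup P(u))$ be the set of simplicial nodes of $K$ outside $B$. It is non-empty by Dirac's theorem. Deleting a simplicial node from a convex set preserves convexity. Hence $E\subseteq X$, by the definition of $K$, and $B\cup P(u)$ is convex. The nodes of $E$ are pairwise adjacent and simplicial in $K$, so they have a common closed neighbourhood $N$ in $K$, which is a clique.

Let $R$ be the component of $\tau\setminus D$ containing $u$, or let $R=\varnothing$ if $u\in D$. Put $\sigma=E\cup R$, so that $u\in\sigma$. If $R\ne\varnothing$, its neighbours form a clique in $K$ containing $E$, and so they lie in $N$.

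Order $D$ by (D), using the convex sets $B\subseteq B\cup P(u)\subseteq K$. Partition $\tau$ into the following parts, in order:

1. the single nodes of $P(u)$;
2. the set $\sigma$;
3. the single nodes of $D\setminus K$;
4. the remaining components of $\tau\setminus D$.

The earlier neighbours of $\sigma$ form the clique $N\setminus E$, and no node of $D\setminus K$ is adjacent to $R$. This is therefore a splitting. The resulting graph $H\in[\mathcal J]$ is realizable, since each node of $E$ is adjacent to the rest of $N$.

Every node of $\sigma$ has $u$ as an anterior in $H$. Let $v\notin\sigma$ satisfy the condition of the theorem, and take a shortest semi-directed path of $L$ from $\sigma$ to $v$ avoiding $P(u)$. It is chordless, and its first edge is an arrow out of $\sigma$ in $H$.

If some edge pointed backwards in $H$, the first such edge and the last forward arrow before it would enclose a collider section. This would give a bad walk relative to $L$. The path is therefore semi-directed in $H$. Since $H$ does not depend on $v$, Proposition 1 completes the proof. ∎

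**Proof of Theorem 3.** Nodes that cause each other in an explanation lie in one block of $L$. It is therefore enough to show that $\mathrm{cl}(\{u\})\cap\tau=h(u)\cap\tau$ for $u\in\tau$. Lemma 3(b) and Theorem 1 give the inclusion $\supseteq$.

For the reverse inclusion, split $\tau$ into the components of $h(u)\cap\tau$, followed by the components of $\tau\setminus h(u)$. For each new block $T$, the graph $\Gamma_T$ is an induced subgraph of $\Gamma_\tau$, and no new spouses appear. Hence there is no obstruction. Lemma 4 gives a realizable refinement in which all anteriors of $u$ in $\tau$ belong to $h(u)$. ∎

**Proof of Corollary 2.** Given an explanation with selection, replace its subgraph on $\mathrm{An}^*(C)$ by the moral graph on that set, and delete $C$. The result $G'$ is a CG that induces the model of $G^*$ conditioned on $C$ [13, Section 5.1]. Thus $G'$ is an explanation without selection.

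We have $\mathrm{An}_{G'}(Y)\subseteq\mathrm{An}^*(Y\cup C)$, and each semi-directed path of $G^*$ avoiding $C$ is semi-directed in $G'$. Since $C=\varnothing$ is allowed, (a) and (b) follow from Theorems 1 and 2.

For (c), necessity again follows by taking $C=\varnothing$. Suppose that $h(u)=h(v)$ for distinct $u,v\in\tau$. Then $\mathrm{bd}(\tau)$ is non-empty, and $h(u)$ contains a node $j\in\tau$ adjacent to it. This node is anterior to $u$ in $G'$, and by (†) its chain component in $G'$ has a parent.

If $u$ were in $\mathrm{An}^*(C)$, all its anteriors in $G'$ would lie in a component without parents. Hence $u\notin\mathrm{An}^*(C)$. Its chain component in $G'$, which contains $v$, is therefore also its chain component in $G^*$. ∎

**Proof of Theorem 4.** By Proposition 1, some $H\in[\mathcal J]$ has no lines. Its blocks are single nodes, and deleting one node from a hole never leaves a clique. Lemma 7 with $A=A'=\varnothing$ therefore shows that $\Gamma_\tau$ is chordal for every block $\tau$ of $L$.

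Put $A=\mathrm{cl}(Y)$, and let $\rho\subseteq\tau$ be a block of $L^A$. Its parents lie in $\tau\cup\mathrm{bd}(\tau)$. They form a clique of $\Gamma_\tau$, because two non-adjacent parents, one of them in $\tau$, would give a bad walk through $\rho$.

A hole of $\Gamma_\rho$ cannot contain a spouse of $\rho$, since $L^A$ has no obstruction. It would therefore be a hole of $\Gamma_\tau$. Thus every $\Gamma_\rho$ is chordal.

By (D), each block of $L^A$ has a splitting into single nodes. Lemma 3 gives a member of $[\mathcal J]$ without lines in which $A$ is anterial. By Proposition 1, it is the projection of the required DAG. ∎
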